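# Zipf's Law from Least Long-Run Effort in Growing Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zipf attributed his law to least effort. Yet the optima of the standard speaker–hearer model are almost never Zipfian, and the evolutionary derivation based on minimum discrimination of information keeps the relative frequencies of existing signals fixed. Here the frequencies may change arbitrarily. We consider all codes whose number of signals $n$ grows gradually and whose entropy is at least $(\nu-o(1))\log n$, with $0<\nu<1$. We determine the least asymptotic rate of Kullback–Leibler divergence between successive stages. With one new signal per step it is $K(\nu)/(n\log n)^2$, where $K(\nu)$ is given by zeros of Bessel functions. We prove that every code attaining the least rate obeys Zipf's law to logarithmic accuracy: for each fixed $\epsilon>0$, the signal of rank $m$ has probability $m^{-1+o(1)}$ when $n^{\epsilon}\le m\le n^{1-\epsilon}$. Nearly optimal codes are nearly Zipfian, no larger rate forces the exponent to be exactly one, and the same results hold for a class of smooth divergences. In contrast, minimizing the Kullback–Leibler divergence one new signal at a time, under the entropy constraint, does not give Zipf's law.

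## I. Introduction

When the words of a language are sorted by frequency, the word of rank $m$ is found to have probability

$$q^{\downarrow}(m)\propto m^{-\gamma},\qquad \gamma\approx 1 .$$

Zipf ascribed this regularity to a compromise between the speaker, who prefers few words, and the hearer, who prefers unambiguous ones [1]. Optimization does yield power laws if the cost of a signal is logarithmic in its rank [2, 3]. Ferrer i Cancho and Solé dispensed with such a cost and measured both efforts by entropies [4]. At the transition of their model, however, the minimum is highly degenerate, and Zipfian codes are a vanishing fraction of the minimizers [5, 6]. Dickman, Moloney and Altmann showed that equating the two efforts is not sufficient either. They raised the question of what modification would make a power law the global minimum [6].

Corominas-Murtra, Fortuny and Solé [7], building on [8], proposed growth as the missing ingredient. In their picture, the balance of efforts makes the entropy of the code proportional to $\log n$, and successive stages differ as little as possible in Kullback–Leibler divergence. Their Lagrangian contains the normalization but not the entropy condition, and their update multiplies all existing probabilities by a common factor. The argument for Zipf's law, there and in the later theory of open-ended evolution [9], rests on these frozen ratios. We shall see that frozen ratios are far from optimal. We shall also see that including the entropy condition in the one-step minimization destroys Zipf's law. The question is therefore whether minimal change selects Zipf's law once all balanced codes are allowed to compete.

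We prove that it does, provided the quantity minimized is the long-run rate of change. This is close to Zipf's own notion of effort as an average rate of work over time [1]. For gradually growing codes with entropy at least $(\nu-o(1))\log n$, $0<\nu<1$, we find the least rate exactly. We then show that the log–log rank plot of every code attaining it, rescaled by $\log n$, converges to the line of slope $-1$ away from its last point. We assume no signal costs, frozen ratios, ordering of probabilities or scale invariance of the solution. With a repertoire that doubles at each stage, this criterion selects Zipf's law among the asymptotically balanced minimizers of the model of [4].

Some of the tools are classical. Minimizing Fisher information leads to Schrödinger ground states [10], and Hernando et al. obtained Zipf's law from a static Fisher principle with scale invariance postulated [11]. Fisher information also limits the speed of observables [12]. Our lower bound uses the ground-state substitution of Sturm–Liouville theory, in the form of a dissipation inequality [13]. The main step is the analysis of the case of equality, where we apply Appell's third-order equation for squared solutions [14] to recover the age distribution of the signals from two constraints.

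Section II defines growing codes and their effort, and examines the two one-step rules. Section III finds the least effort and derives Zipf's law from it. Section IV discusses the scope of the result.

## II. The evolution of a balanced code

This section states the constraint imposed by the balance between speaker and hearer, and defines the cost of maintaining it during growth. Logarithms are natural.

### A. The communicative conflict

At stage $k$ there are $n_k$ meanings and $n_k$ signals. Signals are labelled $1,2,\dots$ in the order in which they become available. A coder, possibly random, turns the meaning $X_\Omega$ into the signal $X_s$. Let $q_k$ be the law of $X_s$, with $q_k(i)=0$ for $i>n_k$. We write $\langle\cdot\rangle_k$ for averages under $q_k$, and $q_k^\downarrow$ for its decreasing rearrangement.

The symmetry condition of [7] equates the two efforts:

$$H(X_s)=H(X_\Omega|X_s). \tag{1}$$

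Equivalently, $2H(X_s)=H(X_\Omega)+H(X_s|X_\Omega)$. Suppose that $H(X_\Omega)/\log n_k\to\mu\in(0,1]$ and that (1) holds up to $o(\log n_k)$. Then

$$\liminf_{k\to\infty}\frac{H(q_k)}{\log n_k}\ge\nu \tag{2}$$

with $\nu=\mu/2$. From now on $\nu\in(0,1)$ is arbitrary and fixed, and any sequence $(q_k)$ satisfying (2) is an *admissible code*.

Gibbs' inequality, with reference weights $1/i$, gives

$$H(q_k)\le\langle\log i\rangle_k+\log(1+\log n_k). \tag{3}$$

Thus an admissible code must keep moving probability to recent signals.

### B. Evolution and its cost

The growth schedule $3\le n_0<n_1<\cdots$ is given. Put

$$u_k=\log\log n_k,\qquad \Delta_k=u_{k+1}-u_k .$$

We assume only that growth is *gradual*, meaning $\Delta_k\to0$. Adding one signal per step gives $\Delta_k\sim1/(n_k\log n_k)$, and doubling gives $\Delta_k\sim1/k$. In all cases $\sum_k\Delta_k=\infty$.

The cost of a step is

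$$D_k=\sum_i d\big(q_k(i),q_{k+1}(i)\big),\qquad d(a,b)=aF(b/a),$$

where values with one zero argument are defined by limits and $d(0,0)=0$. We assume that $F:(0,\infty)\to[0,\infty)$ is convex and $C^3$ near $1$, with

$$F(1)=F'(1)=0,\qquad F''(1)=1,\qquad F(z)=O(z)\ \text{ as } z\to\infty .$$

The choice $F(z)=z-1-\log z$ gives the Kullback–Leibler divergence $D(q_k\|q_{k+1})$ used in [7]. Constant multiples of the squared Hellinger distance and of the Jensen–Shannon divergence also qualify.

We use two standard facts [15]. The function $d$ is subadditive, and applying the same random map to two laws cannot increase their divergence (data processing). The assumptions on $F$ also give

$$d(a,b)\le C(\sqrt b-\sqrt a)^2\qquad\text{if } b\ge a/2. \tag{4}$$

The *effort* of a code, and its *average effort* up to stage $N$, are

$$R=\limsup_{k\to\infty}\frac{D_k}{\Delta_k^2},\qquad \bar R_N=\frac1{u_N-u_0}\sum_{k<N}\frac{D_k}{\Delta_k}.$$

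Theorem 1 will justify the scale $\Delta_k^2$: the minimum of $R$ is finite and positive.

Constants $c,C>0$ depend only on $\nu$ and $F$ unless indicated. Terms $o(1)$, and the meaning of "large $k$", may also depend on the code and the schedule.

### C. Two one-step rules

In this subsection one signal is added per step, stages are indexed by $n$, and the cost is the Kullback–Leibler divergence.

**Proposition 1.**

(a) *An admissible code with frozen ratios, meaning that $q_{n+1}$ is proportional to $q_n$ on $\{1,\dots,n\}$, has $R=\infty$.*

(b) *Let $q_1(1)=1$, and let $q_n$ minimize $D(q_{n-1}\|q)$ among laws on $\{1,\dots,n\}$ with $H(q)\ge\nu\log n$. Then*

$$\liminf_{n\to\infty}\frac{\log q_n^\downarrow(1)}{\log n}=-\nu .$$

Zipf's law would require $q^\downarrow_n(1)=n^{-o(1)}$, so the code in (b) is not Zipfian.

*Proof.* (a) Here $\|q_{n+1}-q_n\|_1=2(1-e^{-D_n})\le2D_n$. If $R<\infty$, these distances are summable and $q_n$ converges in $\ell^1$. Then $\langle\log i\rangle_n=o(\log n)$, contradicting (2) and (3).

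(b) The problem is convex and the uniform law is strictly feasible. Hence $q_n$ minimizes $D(q_{n-1}\|q)-\theta_nH(q)$ for some multiplier $\theta_n\ge0$. Inductively $q_{n-1}$ is infeasible at step $n$, so $\theta_n>0$, $H(q_n)=\nu\log n$, and $q_n$ has full support. Put $I_n(i)=-\log q_n(i)$ and $z_n=I_n-H(q_n)$. Stationarity reads

$$q_{n-1}(i)=q_n(i)\,\big(1-\theta_nz_n(i)\big),\qquad i\le n. \tag{5}$$

In particular $z_n(n)=1/\theta_n$. The right side of (5) increases with $q_n(i)$ wherever it is nonnegative, so signal $1$ remains the most frequent. Thus $M_n=-z_n(1)\ge0$ and $q_n(1)=n^{-\nu}e^{M_n}$.

Suppose, for a contradiction, that $M_n\ge\epsilon\log n$ for some $\epsilon>0$ and all large $n$. Multiplying (5) by $z_n(i)$ and summing gives

$$\theta_nn^{-\nu}M_n^2\le\theta_n\langle z_n^2\rangle_n=H(q_n)-H(q_{n-1})-D(q_{n-1}\|q_n)\le\frac1{n-1}.$$

So $\theta_n\le\theta_nM_n\le n^{\nu-1}$ for large $n$. Equation (5) also gives $\prod_{n=2}^N(1+\theta_nM_n)=1/q_N(1)\le N$. For large $N$ and $N_0=\lceil N^{\nu/2}\rceil$, it follows that

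$$\sum_{n=N_0}^N\theta_n\le \frac{4}{\epsilon\nu}.$$

Let $L=N_0^{1-\nu}/2$ and $i\ge N_0$. Then $I_i(i)\ge1/\theta_i\ge L$. If $n>i$ and $I_n(i)\le L$, then $\theta_nI_n(i)\le1/2$, and (5) yields $I_n(i)\ge I_{n-1}(i)-2\theta_nI_n(i)$. Hence, for every $n>i$,

$$\min\{I_n(i),L\}\ge e^{-2\theta_n}\min\{I_{n-1}(i),L\}.$$

Therefore $I_N(i)\ge e^{-8/(\epsilon\nu)}L$, which grows as a power of $N$. The signals $i\ge N_0$ thus have total probability $o(1)$. By (3), $H(q_N)\le(\nu/2+o(1))\log N$, a contradiction. ∎

## III. The emergence of Zipf's law under least long-run effort

We first construct a code of finite effort. We then prove that no admissible code does better, and that every code doing as well obeys Zipf's law.

### A. A self-similar code

Let $j_\alpha$ be the first positive zero of the Bessel function $J_\alpha$. It is continuous in $\alpha\ge0$, and $j_\alpha/\alpha\to1$ as $\alpha\to\infty$ [16, Ch. 15]. For $\alpha>0$ write $j=j_\alpha$ and define

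$$\psi(v)=c_\alpha J_\alpha(je^{-v/2})\quad(v\ge0),\qquad \phi=\psi^2,\qquad \rho=\phi'/\phi\quad(v>0).$$

Here $c_\alpha>0$ makes $\int\phi=1$, and $\psi$ and $\phi$ vanish for $v<0$. Bessel's equation becomes

$$4\psi''=(\alpha^2-j^2e^{-v})\psi,\qquad\text{that is,}\qquad \rho'+\tfrac12\rho^2=\tfrac12(\alpha^2-j^2e^{-v}). \tag{6}$$

By the product formula for $J_\alpha$, we have $\psi(v)=e^{-\alpha v/2}\Pi(e^{-v})$, where $\Pi$ is entire, is positive and decreasing on $[0,1)$, and has a simple zero at $1$. Consequently, for $v>0$,

$$\rho\ge-\alpha,\qquad |\rho^{(r)}(v)|\le C(1+1/v)^{r+1}\ \ (r=0,1,2),\qquad |\psi|+|\psi'|\le Ce^{-\alpha v/2}. \tag{7}$$

Put $\nu(\alpha)=\int e^{-v}\phi\,dv$. Integrating (6) against $\psi$ gives

$$4\int\psi'^2=j^2\nu(\alpha)-\alpha^2 .$$

Thus $\nu(\alpha)>\alpha^2/j^2$, and $\nu(\alpha)\to1$ as $\alpha\to\infty$. On the other hand,

$$\nu(\alpha)=\frac{\int_0^1J_\alpha(j\sqrt x)^2\,dx}{\int_0^1J_\alpha(j\sqrt x)^2\,dx/x}.$$

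As $\alpha\to0$ the numerator stays bounded, while the denominator diverges by Fatou's lemma because $J_0(0)=1$. By continuity we may, and do, fix $\alpha$ with $\nu(\alpha)=\nu$. Define

$$K=K(\nu)=\tfrac12(\nu j^2-\alpha^2)=2\int\psi'^2,\qquad w(x)=c_\alpha^2\,\frac{J_\alpha(j\sqrt x)^2}{x}.$$

If $V$ has density $\phi$, then $X=e^{-V}$ has density $w$, which is positive on $(0,1)$ and has mean $\nu$. Let $W$ be its distribution function.

**Lemma 1.** *Let $q_k^*$ be the law of $\lfloor n_k^X\rfloor$. Then $H(q_k^*)\ge\nu\log n_k+\log\log n_k-C$, and this code has $R\le K$.*

*Proof.* The entropy of $\lfloor Y\rfloor$ is at least the differential entropy $h(Y)$. Here $h(n^X)=h(X)+\nu\log n+\log\log n$, and $h(X)$ is finite because $w(x)\le Cx^{\alpha-1}$.

The signal is the image of $u_k-V$ under the map $y\mapsto\lfloor\exp e^y\rfloor$, which does not depend on $k$. By data processing,

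$$D_k\le\int_{-\Delta_k}^\infty d\big(\phi(v),\phi(v+\Delta_k)\big)\,dv .$$

By (7), $\phi(v+\Delta_k)\ge e^{-\alpha\Delta_k}\phi(v)$. So for large $k$, (4) and (7) bound the integrand by $C\Delta_k^2e^{-\alpha v}$. After division by $\Delta_k^2$, the integrand tends to $\phi\rho^2/2=2\psi'^2$ for $v>0$. Dominated convergence gives $R\le K$. ∎

### B. The least effort

Now take any admissible code. We assign an age to each signal, dating its birth slightly early to avoid the pole of $\rho$ at $0$. Let $\beta_k=\sup_{l\ge k}\Delta_l^{1/4}$, which is nonincreasing and tends to $0$. Define

$$y_i=\log\log i-\beta_l\quad(n_l<i\le n_{l+1}),\qquad y_i=u_0-\beta_0\quad(i\le n_0).$$

The *age* of signal $i$ at stage $k$ is $v_k(i)=u_k-y_i$. For large $k$,

$$v_k(i)\ge\beta_k/2\quad(i\le n_{k+1}),\qquad \max_{i\le n_k}\Big|e^{-v_k(i)}-\frac{\log i}{\log n_k}\Big|=o(1). \tag{8}$$

Put $s_k(i)=\Delta_k\,\rho(v_{k+1}(i))$ for $i\le n_{k+1}$, and

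$$A_k=\langle\rho(v_k)\rangle_k,\qquad \nu_k=\langle e^{-v_k}\rangle_k,$$

$$h_k=\frac{\|q_{k+1}-(1+s_k)q_k\|_1}{\Delta_k},\qquad E_k=h_k^2+|\nu_k-\nu| .$$

Thus $h_k$ measures how far the signals are from following the common life history $\phi$. By (7), $A_k\ge-\alpha$.

**Lemma 2.** *Every admissible code satisfies*

$$\frac{D_k}{\Delta_k^2}\ge K+\frac{A_{k+1}-A_k}{\Delta_k}+cE_k-o(1). \tag{9}$$

*Proof.* We first show that, for small $|s|$ and all $a,b\ge0$,

$$d(a,b)\ge s(b-a)-\big(\tfrac12s^2+C|s|^3\big)a+c\,\frac{(b-(1+s)a)^2}{a+b}, \tag{10}$$

with $0/0=0$. Let $z_s=1+s+O(s^2)$ solve $F'(z_s)=s$. Then $F(z_s)-s(z_s-1)=-s^2/2+O(|s|^3)$. The convex function $G(z)=F(z)-F(z_s)-s(z-z_s)$ has its minimum $0$ at $z_s$, and $G''\ge1/2$ within a fixed distance of $z_s$. Therefore

$$G(z)\ge c\min\{(z-z_s)^2,|z-z_s|\}\ge c'\,\frac{(z-1-s)^2}{1+z}-O(s^4).$$

Taking $z=b/a$ and multiplying by $a$ proves (10). Zero arguments follow by limits.

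Apply (10) with $a=q_k(i)$, $b=q_{k+1}(i)$ and $s=s_k(i)$, which is $O(\Delta_k/\beta_k)=o(1)$ uniformly in $i$. Sum over $i\le n_{k+1}$. By Cauchy–Schwarz, the fractions sum to at least $\Delta_k^2h_k^2/2$. By (7) and (8), uniformly in $i$,

$$\rho(v_{k+1})=\rho(v_k)+\Delta_k\rho'(v_k)+O(\Delta_k^2\beta_k^{-3}),\qquad \rho(v_{k+1})^2=\rho(v_k)^2+O(\Delta_k\beta_k^{-3}).$$

Since $\Delta_k\beta_k^{-3}\le\beta_k\to0$, we obtain

$$\frac{D_k}{\Delta_k^2}\ge\frac{A_{k+1}-A_k}{\Delta_k}-\big\langle\rho'(v_k)+\tfrac12\rho(v_k)^2\big\rangle_k+ch_k^2-o(1).$$

By (6), the second term on the right, with its sign, equals $K+\tfrac12j^2(\nu_k-\nu)$. Finally, (2), (3) and (8) give $\liminf\nu_k\ge\nu$, so $\nu_k-\nu=|\nu_k-\nu|-o(1)$. ∎

**Theorem 1.** *Fix $\nu\in(0,1)$, a gradual schedule, and a divergence as in Section II B. Every admissible code has $R\ge K(\nu)$ and $\liminf_N\bar R_N\ge K(\nu)$. The code $q^*$ has $R=K(\nu)$. Moreover,*

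$$K(\nu)=\frac12\max_{\alpha'>0}\big(\nu j_{\alpha'}^2-\alpha'^2\big). \tag{11}$$

*Proof.* Multiply (9) by $\Delta_k$ and sum from a large stage onwards. The increments of $A_k$ telescope, $A_k\ge-\alpha$, and $\sum\Delta_k=\infty$. This gives both lower bounds. Lemma 1 gives equality for $q^*$.

The proof of Lemma 2 did not use $\nu(\alpha)=\nu$. It therefore gives $R\ge\frac12(\nu j_{\alpha'}^2-\alpha'^2)$ for every $\alpha'>0$. Applying this to $q^*$ proves (11). ∎

For $\nu=1/2$, tabulated Bessel zeros give $\alpha\approx5.4$ and $K\approx6.76$.

### C. The emergence of Zipf's law

Call stage $k$ *$\epsilon$-Zipfian* if, with $n=n_k$:

1. $n^{-\epsilon}\le m\,q_k^\downarrow(m)\le1$ for all $1\le m\le n^{1-\epsilon}$;
2. $\big|\sum_{m\le n^x}q_k^\downarrow(m)-W(x)\big|\le\epsilon$ for all $x\in[0,1]$;
3. $|H(q_k)/\log n-\nu|\le\epsilon$.

The first condition is Zipf's law on a log–log plot. The second describes how probability is shared among the scales of rank. The *upper density* of a set $B$ of stages is $\limsup_N(u_N-u_0)^{-1}\sum_{k\in B,\,k<N}\Delta_k$.

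**Theorem 2.** *In the setting of Theorem 1, for every $\epsilon\in(0,1)$ there is $\eta=\eta(\epsilon,\nu,F)>0$ such that every admissible code has the following properties.*

(a) *If $R\le K+\eta$, all sufficiently late stages are $\epsilon$-Zipfian.*

(b) *If $\limsup_N\bar R_N\le K+\eta$, the stages that are not $\epsilon$-Zipfian have upper density at most $\epsilon$.*

*In particular, every admissible code of least effort satisfies, for each fixed $\epsilon>0$,*

$$q_k^\downarrow(m)=m^{-1+o(1)}\qquad\text{uniformly for } n_k^\epsilon\le m\le n_k^{1-\epsilon}.$$

*Proof.* For $T>0$, the *window* of stage $k$ is the set of $l$ with $u_k-T\le u_l<u_k$. Let $S_k(T)$ be the sum of $\Delta_lE_l$ over this window. Steps 2–4 prove the following.

*Claim.* There are $T>0$ and $\xi\in(0,1]$, depending only on $\epsilon$ and $\nu$, such that every sufficiently late stage with $S_k(T)\le\xi$ is $\epsilon$-Zipfian.

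*Step 1: the claim implies the theorem.* Since $q_k$ and $q_{k+1}$ both have mass one,

$$h_k\ge|\langle\rho(v_{k+1})\rangle_k|\ge|A_k|-o(1).$$

Hence $E_k\ge A_k^2/2-o(1)$. If $R\le K+\eta$, then (9) gives, for large $k$,

$$A_{k+1}-A_k\le\Delta_k\big(2\eta-c\max\{E_k,A_k^2/2\}\big). \tag{12}$$

Let $A_*=\sqrt{6\eta/c}$. Whenever $|A_k|\ge A_*$, we have $A_{k+1}\le A_k-\eta\Delta_k$. If $A_k\le-A_*$ at a late stage, then $A_k\to-\infty$, which is impossible. Nor can $A_k$ stay above $A_*$ forever, and it can cross $A_*$ upwards by at most $2\eta\Delta_k$. Thus $\limsup|A_k|\le A_*$. Summing (12) over a window gives

$$cS_k(T)\le2\eta T+3A_*$$

for large $k$. This is at most $c\xi$ if $\eta$ is small, which proves (a).

Under the hypothesis of (b), summing (9) gives $\limsup_N u_N^{-1}\sum_{l<N}\Delta_lE_l\le\eta/c$. The stages $k$ whose windows contain a given late $l$ have total weight $\sum\Delta_k\le T+1$. By Markov's inequality, the stages with $S_k(T)>\xi$ have upper density at most $(T+1)\eta/(c\xi)$. This proves (b).

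*Step 2: the present code determines the recent past.* Fix $T$ and $\xi$, to be chosen below, and suppose $S_k(T)\le\xi$. Fix $l$ in the window. For $l\le r\le k$ define

$$p_r(i)=q_r(i)\,\frac{\phi(v_l(i))}{\phi(v_r(i))}\quad(i\le n_r),\qquad p_r(i)=0\quad(i>n_r).$$

Then $p_l=q_l$. For $r<k$ and $i\le n_{r+1}$, the age $v_r(i)$ is positive by (8), and

$$p_{r+1}-p_r=\frac{\phi(v_l)}{\phi(v_{r+1})}\Big(q_{r+1}-\frac{\phi(v_{r+1})}{\phi(v_r)}\,q_r\Big).$$

The prefactor is at most $e^{\alpha T}$, because $\rho\ge-\alpha$. By (7) and (8),

$$\frac{\phi(v_{r+1})}{\phi(v_r)}=1+s_r+O(\Delta_r^2\beta_r^{-2}).$$

So $\|p_{r+1}-p_r\|_1\le e^{\alpha T}\Delta_r(h_r+o(1))$. Summing over $r$ and using Cauchy–Schwarz gives, uniformly in $l$,

$$\|p_k-q_l\|_1\le e^{\alpha T}\sqrt{T\xi}+o(1). \tag{13}$$

Put $\chi(v)=e^{-v}\phi(v)$, and define

$$P(\tau)=\Big\langle\frac{\phi(v_k-\tau)}{\phi(v_k)}\Big\rangle_k,\qquad Q(\tau)=\Big\langle\frac{\chi(v_k-\tau)}{\phi(v_k)}\Big\rangle_k .$$

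At $\tau_l=u_k-u_l$ these equal $\sum_ip_k(i)$ and $\sum_ie^{-v_l(i)}p_k(i)$. Both $p_k$ and $q_l$ are supported where $v_l>0$. So the right side of (13) bounds both $|P(\tau_l)-1|$ and $|Q(\tau_l)-\nu_l|$.

For $\sigma>0$ we have $\phi(v)\ge c(\sigma)e^{-\alpha v}$ on $[\sigma,\infty)$. Together with (7), this makes $P$ and $Q$ Lipschitz on $[\sigma,T]$, uniformly in $k$. The points $\tau_l$ have spacings $\Delta_l\to0$. Hence, for every fixed compact set $Z\subset(0,T)$,

$$\int_Z\big(|P-1|+|Q-\nu|\big)\,d\tau\le2Te^{\alpha T}\sqrt{T\xi}+\xi+o(1). \tag{14}$$

*Step 3: the two constraints determine the ages.* By (6), for $v>0$,

$$\phi'''=(\alpha^2-j^2e^{-v})\phi'+\tfrac12j^2e^{-v}\phi .$$

At $v=0$ the functions $\phi$, $\phi'$ and $\chi$ are continuous, while $\phi''$ jumps. Therefore, as distributions on $\mathbb R$,

$$\phi'''-\alpha^2\phi'+j^2\chi'+\tfrac12j^2\chi=\kappa\,\delta, \tag{15}$$

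where $\delta$ is the unit mass at $0$. Integrating (15) shows that $\kappa=j^2\nu/2>0$.

Let $f\in C_c^\infty(0,T)$ and $g=f\phi$. Convolve (15) with $g$, evaluate at $v_k(i)$, multiply by $q_k(i)/\phi(v_k(i))$, and sum over $i\le n_k$. This gives the exact identity

$$\kappa\,\langle f(v_k)\rangle_k=\int\Big[(g'''-\alpha^2g')\,P+j^2\big(g'+\tfrac12g\big)\,Q\Big]\,d\tau .$$

If $P$ and $Q$ are replaced by $1$ and $\nu$, the right side becomes $\kappa\int g$. By (14),

$$\Big|\langle f(v_k)\rangle_k-\int f\phi\Big|\le C_{T,f}\sqrt\xi+o(1). \tag{16}$$

Let $\zeta>0$. Since $\phi$ is a probability density on $(0,\infty)$, there are finitely many functions $f\in C_c^\infty(0,\infty)$ with the following property: any probability law that matches $\phi$ closely enough on them has its distribution function uniformly within $\zeta/2$ of that of $\phi$. Choose $T$ beyond their supports, and then choose $\xi$ small. By (16), (8) and the uniform continuity of $W$, for large $k$,

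$$\sup_{x\ge0}\Big|\sum_{i\le n_k^x}q_k(i)-W(x)\Big|\le\zeta. \tag{17}$$

*Step 4: from ages to ranks.* Write $n=n_k$ and $q=q_k$. Integrating (17) gives $\langle\log i\rangle_k\le(\nu+\zeta)\log n$. With (2) and (3), this proves condition 3 if $\zeta<\epsilon$. It also gives

$$\langle\log(iq(i))\rangle_k=\langle\log i\rangle_k-H(q)\le(\zeta+o(1))\log n .$$

By Jensen's inequality, the negative part of $\log(iq(i))$ has mean at most

$$\Big\langle\log\Big(1+\frac1{iq(i)}\Big)\Big\rangle_k\le\log(2+\log n).$$

So $\langle|\log(iq(i))|\rangle_k\le2\zeta\log n$ for large $k$. By Markov's inequality, the set

$$\mathcal G=\{i:\ n^{-\sqrt\zeta}\le iq(i)\le n^{\sqrt\zeta}\}$$

has probability at least $1-2\sqrt\zeta$.

Let $m=n^x$ with $0\le x\le1-\epsilon$. Consider the signals of $\mathcal G$ with $n^{x+\epsilon/4}<i\le n^{x+\epsilon/2}$. Their total probability is at least

$$W(x+\epsilon/2)-W(x+\epsilon/4)-2\zeta-2\sqrt\zeta .$$

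Because $w>0$ on $(0,1)$, this exceeds some $c(\epsilon)>0$, uniformly in $x$, once $\zeta$ is small. Take also $\sqrt\zeta<\epsilon/4$. Each of these signals has probability at most $n^{-x-\epsilon/4+\sqrt\zeta}$, so for large $n$ there are at least $m$ of them. Each has probability at least $n^{-x-\epsilon}$. Hence $q^\downarrow(m)\ge n^{-\epsilon}/m$. The bound $mq^\downarrow(m)\le1$ holds for every law, so condition 1 follows.

Finally, let $x\in[0,1]$. By (17), the $\lfloor n^x\rfloor$ most frequent signals have total probability at least $W(x)-\zeta$. Each of them has a label at most $n^{x+2\sqrt\zeta}$, or lies outside $\mathcal G$, or has probability at most $n^{-x-\sqrt\zeta}$. Their total probability is therefore at most

$$W(x+2\sqrt\zeta)+\zeta+2\sqrt\zeta+n^{-\sqrt\zeta}.$$

For small $\zeta$ this gives condition 2, and the claim is proved. ∎

The exact value of the least effort is essential to the conclusion.

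**Proposition 2.** *For every $\eta>0$ there are $\epsilon>0$ and an admissible code with $R\le K+\eta$ that violates condition 1 at all late stages.*

*Proof.* By (11), $K$ is convex, hence continuous, on $(0,1)$. Choose $\sigma>0$ with $\nu'=\nu e^\sigma<1$ and $K(\nu')\le K(\nu)+\eta$. Let $V'$ be the variable of Section III A for $\nu'$, and put $N_r=\lfloor\exp e^{\sigma r}\rfloor$ for $r\in\mathbb Z$. At stage $k$, draw a uniform signal from $\{1,\dots,N_r\}$, where $r=\lfloor(u_k-V')/\sigma\rfloor$.

Data processing gives $R\le K(\nu')$, as in Lemma 1. The entropy is at least the mean of $\log N_r$, which is at least $\nu\log n_k-\log2$. The law $q_k$ is nonincreasing and constant on each interval $(N_r,N_{r+1}]$. Take $r=\lfloor u_k/\sigma\rfloor-1$ and $m=N_r+1$. For a small $\epsilon=\epsilon(\sigma)$ and large $k$, we have $m\le n_k^{1-\epsilon}$ and $mq_k(m)\le m/N_{r+1}<n_k^{-\epsilon}$. ∎

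### D. Consequences for the coder and the decoder

We now return to the symmetry condition, with equiprobable meanings as in [4]. When the two efforts have equal weight in that model, its minimizers are exactly the deterministic coders [5, 6].

**Corollary.** *Let the meanings be equiprobable and the growth gradual. Among growing systems satisfying (1) up to $o(\log n_k)$, the least effort is $K(1/2)$. Every system attaining it obeys Zipf's law in the sense of Theorem 2 and has $H(X_s|X_\Omega)=o(\log n_k)$. The minimum is attained:*

(a) *for every gradual schedule, by coders satisfying (1) exactly at all late stages;*

(b) *for $n_k=2^k$, from a sufficiently large $k$ on, by deterministic coders in which no meaning ever changes its signal.*

*Proof.* Such systems are admissible with $\nu=1/2$, so Theorems 1 and 2 apply. Condition 3, together with $2H(X_s)=\log n_k+H(X_s|X_\Omega)+o(\log n_k)$, gives the assertion about $H(X_s|X_\Omega)$. It remains to construct the coders.

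(a) Couple $q^*_k$ with the uniform law on meanings. The monotone coupling has fewer than $2n_k$ atoms. By Lemma 1, its joint entropy is therefore at most $\log(2n_k)\le2H(q_k^*)$ for large $k$. The independent coupling has joint entropy $\log n_k+H(q_k^*)\ge2H(q_k^*)$. Some mixture of the two has joint entropy exactly $2H(q_k^*)$, which is (1).

(b) Let $q'_k$ be the code of Lemma 1 for the schedule $n'_k=\lfloor2^k/k^6\rfloor$. Its time steps are asymptotic to $\Delta_k\sim1/k$, so its costs satisfy $D'_k\le(K+o(1))\Delta_k^2$. Round the numbers

$$2^k\big[(1-k^{-3})\,q'_k(i)+k^{-3}/n'_k\big],\qquad i\le n'_k,$$

up or down so that they still sum to $2^k$. Assign that many meanings to signal $i$. Then $q_k=(1-k^{-3})q'_k+t_k$, where $2^kt_k(i)=k^3+O(1)$ for $i\le n'_k$ and $t_k(i)=0$ otherwise.

For large $k$ we have $t_{k+1}\ge t_k/2$, and also $q'_{k+1}\ge q'_k/2$ because $\rho\ge-\alpha$. So the number of meanings of each signal never decreases, and each coder can extend the previous one.

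Write $q_{k+1}=(1-k^{-3})q'_{k+1}+\tilde t$. Then $\tilde t\ge t_{k+1}\ge t_k/2$, and both $\tilde t$ and $t_k$ have mass $k^{-3}$. Subadditivity and (4) give $D_k\le D'_k+O(k^{-3})$. Concavity of entropy gives admissibility, so $R=K(1/2)$. By Theorem 2, $H(X_s)\sim\frac12\log n_k$. Since $H(X_\Omega|X_s)=\log n_k-H(X_s)$, condition (1) holds up to $o(\log n_k)$. ∎

## IV. Discussion

Zipf's law appears here as the case of equality in an inequality obeyed by every admissible growing code. The exponent one follows from three conditions:

- the repertoire grows gradually and without bound;
- the entropy stays asymptotically above a fixed fraction $\nu\in(0,1)$ of its maximum;
- the long-run rate of change of the signal frequencies is as small as possible.

The exponent does not depend on $\nu$, on the schedule, or on the divergence within the class of Section II B. This supports the proposal of [7] that balance and minimal change together select Zipf's law, although the mechanism is different. The relative frequencies of an optimal code are not frozen: signals rise and then decline along the common curve $\phi$. Part (b) of the corollary also gives one answer to the question of [6], since least effort of growth selects only Zipfian sequences among the asymptotically balanced minimizers of the static model.

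The result has limits. It fixes the rank plot to logarithmic accuracy, and optimal codes carry a correction described by $W$. For the explicit code, at ranks $n^\epsilon\le m\le n^{1-\epsilon}$,

$$q^*(m)\sim\frac{w(\log m/\log n)}{m\log n}.$$

Its local exponent approaches one only at the rate $1/\log n$, so appreciable curvature remains at realistic vocabulary sizes. The effort counts changes in signal frequencies only. Nonsmooth costs such as total variation, and entropies of order $o(\log n)$, are not covered. Finally, the theorems describe the optimum without giving a process by which a population would find it. Proposition 1 shows that minimizing the Kullback–Leibler divergence one signal at a time is not such a process.
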